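# Index Scheduling of Energy Harvesting Sensors with Backup Energy and Random Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ sensors that send status updates over $M$ shared channels. Each sensor has a finite battery for harvested energy and a backup supply with a constant price. Its attempts are lost independently with a fixed probability, and their outcomes are fed back. We prove that such a sensor is Whittle indexable, with an index that is nondecreasing in the Age of Information (AoI) and in the battery level. Under discounting, this holds for every observed exogenous process of integer harvests and visible blockages, and for every nondecreasing age penalty of polynomial growth. For Bernoulli unit harvests, unit-energy attempts, linear age cost, a finite price and no visible blockage, it also holds for the time-average cost. In that model we prove that the index policy is within a factor 64 of optimal, for all $N$, $M$ and sensor parameters. We also settle an indexability conjecture of Jaiswal and Chattopadhyay for sensors that probe the channel. It is true when the channel has one nonzero success probability, and it can fail when there are two.

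## I. Introduction

Monitoring and control systems depend on fresh sensor data, and freshness is commonly measured by the Age of Information [1]. A sensor that harvests its energy must balance a low age now against an empty battery later. For Poisson harvesting and an error-free link, the optimal policy uses age thresholds that decrease with the battery level [2], [3]. Erasures with feedback were treated in [4] for a unit battery.

Wang, Peng, Chen and Zhou [5], [6] added a paid backup supply and modeled a terahertz link by i.i.d. blocking. For one sensor with Bernoulli harvesting, they proved that each battery level has an optimal age threshold. They did not order or locate these thresholds. They also observed numerically that the empty-battery threshold rises when the harvest improves.

An access point, however, has few beams and many sensors. The standard scheduler for this setting is Whittle's index policy [7]. It is defined only if each sensor is *indexable*: a higher charge for the channel must never turn an idle state into a transmitting one. Without batteries, indexability and performance results are available [8]–[10]. With a battery the state is two-dimensional, and those calculations no longer apply. Jaiswal and Chattopadhyay [11, Conjecture 1] therefore left indexability as a conjecture in their model. Other work avoids the index and proves guarantees for large populations of finite-state sensors or arms [12], [13].

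This paper proves indexability without computing the index, and then bounds the cost of the index policy. The contributions are as follows.

- Under discounting and a constant backup price, we prove indexability and monotone thresholds for general observed harvesting and blockage processes (Theorem 1).
- For the time-average model of [5], we express the empty-battery threshold exactly through the optimal cost, which explains the observation above. We bound all other thresholds on both sides (Theorem 2).
- For any heterogeneous network of those sensors, we prove that the index policy costs at most 64 times the optimum (Theorem 3). We know of no earlier guarantee for Whittle's policy in AoI networks with batteries.
- We prove the conjecture of [11] for on–off channels and disprove it in general. We also show that a rising backup price can destroy indexability (Corollary 1 and Section IV).

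The proof of Theorem 1 uses Topkis's lattice method [14]. Working with cumulative action counts comes from the theory of multimodularity [15], and indexing randomness by the number of plays is classical for bandits [16]. The new point is that feedback policies form a lattice on which both the age cost and the backup bill are submodular along every sample path. Other approaches to indexability are surveyed in [17].

## II. System Model and Problem Formulation

### A. System Model Overview

Time is slotted, and at most $M$ of the $N$ sensors may attempt an update in a slot. We describe one sensor and omit its subscript. Its action is $a[t]=1$ for an attempt and $a[t]=0$ for idling.

Before acting, the sensor observes an exogenous Markov chain $e[t]$ on a countable set, called the *environment*. Any observed exogenous process on a countable alphabet has this form if its history is taken as the state.

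The $k$th attempt has a *mark* $(\xi_k,\kappa_k)$. Here $\xi_k\in\{0,1\}$ indicates delivery, and the bounded integer $\kappa_k\ge0$ is the energy consumed. The pairs are i.i.d. and independent of the environment. Each is revealed only after its attempt.

### B. Age of Information

The age is $\Delta[t+1]=1$ after a delivery in slot $t$, and $\Delta[t+1]=\Delta[t]+1$ otherwise. Slot $t$ incurs a penalty $f(\Delta[t],e[t])\ge0$. The function $f$ is nondecreasing in $\Delta$ and bounded by a polynomial in $\Delta$.

### C. Description of Energy Supply

The battery level is $q[t]\in\{0,\dots,B\}$, where $B\ge1$. The harvest $b[t]$ is a nonnegative integer function of $e[t+1]$. Let $\kappa[t]$ be the energy consumed in slot $t$, which is zero when the sensor idles. The battery is used first, so

$$q[t+1]=\min\{(q[t]-\kappa[t])^++b[t],\,B\}.\tag{1}$$

The shortfall $(\kappa[t]-q[t])^+$ is bought from the backup at a constant unit price $c\in[0,\infty]$. This is $\omega C_r$ in [5]. The value $c=\infty$, with $0\cdot\infty=0$, describes a sensor without backup.

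### D. Channel Model

In some environment states the link may be *visibly blocked*, and then no attempt is allowed. Such blockage can have arbitrary memory. In addition, each attempt is lost with probability $p=\Pr\{\xi_k=0\}$. We write $s=1-p$.

### E. Problem Formulation

The *basic model* is that of [5], with an age weight $w>0$. It has $f=w\Delta$, $\kappa_k=1$, $c<\infty$, $s>0$ and no visible blockage. Its harvests are i.i.d. Bernoulli with mean $\lambda\in(0,1)$.

For a network of basic sensors, a causal policy $\pi$ with $\sum_i a_i[t]\le M$ has cost

$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\sum_{i=1}^N\big(w_i\Delta_i[t]+c_ia_i[t]\mathbf 1\{q_i[t]=0\}\big).\tag{2}$$

Let $J^\star=\inf_\pi J(\pi)$, from any fixed initial state. All parameters may differ between sensors. The vector of harvests and losses is i.i.d. over slots, but it may be correlated across sensors.

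## III. Optimal Policy Analysis

We first decouple the sensors and prove indexability in the general model. We then locate the thresholds in the basic model and use them to analyze the network.

### A. Markov Decision Process Formulation

Replace the channel constraint by a charge $W\ge0$ per attempt. Each sensor then faces the following Markov decision process.

- **State:** $\mathbf x=(\Delta,q,e)$.
- **Action and transitions:** as in Section II.
- **One-step cost:** the age penalty, plus the backup bill, plus $Wa$.

For a discount factor $\beta\in(0,1)$, let $Q_W(\mathbf x,a)$ be the least expected discounted cost with first action $a$. It is infinite if $a$ is not allowed, and $Q_W(\mathbf x,0)$ is always finite. Put

$$V(\mathbf x)=\min_aQ_W(\mathbf x,a),\qquad A(\mathbf x,W)=Q_W(\mathbf x,0)-Q_W(\mathbf x,1).$$

It is optimal to attempt exactly when $A\ge0$. The sensor is *indexable* if the set $\{\mathbf x:A(\mathbf x,W)<0\}$ grows with $W$ and exhausts the state space. Its index is

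$$I(\mathbf x)=\sup\{W\ge0:A(\mathbf x,W)\ge0\},\qquad \sup\emptyset=-\infty .$$

### B. Structure Analysis of Optimal Policy

Fix $e[0]$. For a deterministic causal policy, let $n[t]$ count the attempts before slot $t$. We call the sequence $n$, viewed as a function of the environment path and the marks, a *schedule*. A schedule can be run from any initial age and battery level. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

**Lemma 1.** *If $n$ and $n'$ are schedules, so are $n\wedge n'$ and $n\vee n'$.*

*Proof:* See Appendix A. ∎

Now fix an environment path and all the marks. Let $C(\Delta,q,n)$ be the discounted sum of age penalties and backup bills, starting from age $\Delta$ and battery level $q$.

**Lemma 2.** *The function $C$ is submodular:*

$$C(\Delta\wedge\Delta',q\wedge q',n\wedge n')+C(\Delta\vee\Delta',q\vee q',n\vee n')\le C(\Delta,q,n)+C(\Delta',q',n').$$

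*Proof:* See Appendix B. ∎

These lemmas give the main structural result.

**Theorem 1.** *In the general model of Sections II-A to II-D, for every $\beta\in(0,1)$, the function $A(\Delta,q,e,W)$ is nondecreasing in $\Delta$ and $q$ and nonincreasing in $W$. Moreover:*

1. *The sensor is indexable, and $I$ is nondecreasing in $\Delta$ and $q$.*
2. *An age threshold policy is optimal. Its thresholds, which may be infinite, are nonincreasing in $q$ and nondecreasing in $W$ for each $e$.*
3. *The function $V$ is submodular in $(\Delta,q)$.*

*Proof:* Let $\mathbf x=(\Delta,q,e)$ and $\mathbf x'=(\Delta',q',e)$, with $\Delta\le\Delta'$, $q\le q'$ and $W\ge W'$. We show that $A(\mathbf x,W)\le A(\mathbf x',W')$. We may assume $Q_W(\mathbf x,1)<\infty$.

Take a schedule $n$ that starts with an attempt and a schedule $n'$ that starts by idling. Then $n\wedge n'$ starts by idling, and $n\vee n'$ starts with an attempt. The discounted number of attempts is

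$$R(n)=(1-\beta)\sum_{t\ge0}\beta^t n[t+1].$$

It satisfies $R(n)-R(n\wedge n')=R(n\vee n')-R(n')\ge0$. Hence

$$WR(n\wedge n')+W'R(n\vee n')\le WR(n)+W'R(n').$$

Add the inequality of Lemma 2, take expectations, and minimize over $n$ and $n'$. By Lemma 1,

$$Q_W(\mathbf x,0)+Q_{W'}(\mathbf x',1)\le Q_W(\mathbf x,1)+Q_{W'}(\mathbf x',0),$$

which is the claimed monotonicity.

Idling forever has a finite cost that does not depend on $W$, while $Q_W(\mathbf x,1)\ge W$. Thus $A(\mathbf x,W)<0$ for large $W$, and statements 1 and 2 follow. For statement 3, apply the same argument with $W=W'$ to optimal schedules from $(\Delta+1,q,e)$ and $(\Delta,q+1,e)$. ∎

We apply this to the discounted model of [11]. There a sensor has Bernoulli harvests and no backup. If it holds at least $E_s$ units, it may pay $\mu\ge0$ to probe an i.i.d. channel and learn the current success probability. It may then spend $E_s$ units to transmit. The age cost of slot $t$ is $\Delta[t+1]-1$. Conjecture 1 of [11] states that the set where not probing is strictly better grows with $\mu$, from empty to all states at which probing is allowed.

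**Corollary 1.** *That conjecture holds for all battery sizes, harvesting rates and discount factors if the success probability takes exactly one nonzero value.*

*Proof:* Let the channel be on, meaning that its success probability is nonzero, with probability $\pi_1>0$. Transmitting on an off channel only wastes energy. Let $u$ be the value of idling and $y$ the value of transmitting on an on channel. Probing then has value

$$\min\{\mu+u,\ \mu+(1-\pi_1)u+\pi_1y\}.$$

Since $\mu\ge0$, the Bellman equation reduces to a choice between idling and the action "probe, and transmit if on".

This is our model with $c=\infty$, where $\kappa_k=E_s$ if the channel is on and $\kappa_k=0$ otherwise. Shifting the age cost by one slot gives $f=\Delta$ and $W=\beta\mu$. Not probing is strictly better exactly when $\mu>0$ and $A(\mathbf x,\beta\mu)<0$. Theorem 1 completes the proof. ∎

### C. Thresholds under the Time-Average Cost

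We now take the basic model, with state $(\Delta,q)$ and $w=1$. A general weight is handled by replacing $c$ and $W$ with $c/w$ and $W/w$. Let $g=g(W)$ be the optimal average cost, including charges, and write $V_\beta$ for the discounted value.

**Lemma 3.** *As $\beta\uparrow1$, the function $V_\beta-V_\beta(1,0)$ converges pointwise to a solution $V$ of the average-cost Bellman equation with constant $g$. This solution is bounded below, grows at most linearly in $\Delta$, and satisfies $0\le V(\Delta,q)-V(\Delta,q+1)\le c$. The conclusions of Theorem 1 hold for the limit, and $A\ge0$ whenever $\Delta\ge(c+W)/s$.*

*Proof:* See Appendix C. ∎

From now on, $V$, $A$ and $I$ refer to this limit. The thresholds are

$$D_q=D_q(W)=\min\{\Delta\ge1:A(\Delta,q,W)\ge0\},$$

and they satisfy $D_0\ge D_1\ge\dots\ge D_B$. Define two time scales,

$$\theta=\sqrt{\frac{2W}{s}},\qquad G=\min\Big\{\frac1{\lambda s},\ \frac1s+\sqrt{\frac{2c}{s}}\Big\}.\tag{3}$$

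The first is set by the channel charge and the second by the better energy source. Note that $1/s\le G\le 1/(\lambda s)$. Write $\langle X\rangle=\frac1T\sum_{t<T}\mathbb EX[t]$.

**Lemma 4.** *Under any causal policy, as $T\to\infty$,*

$$s\langle a\Delta\rangle\le1+o(1),\qquad s\langle a\Delta^2\rangle\le2\langle\Delta\rangle+o(1),\qquad\langle a\mathbf 1\{q>0\}\rangle\le\lambda+o(1).\tag{4}$$

*Suppose that along a sequence of horizons $\mathbb E\Delta[T]$ is bounded, and $\langle\Delta\rangle$, $\langle a\rangle$, $\langle a\mathbf 1\{q=0\}\rangle$ have finite limits $\bar\Delta$, $r$, $y$. Then*

$$\bar\Delta\ge\frac12+\frac1{2sr},\qquad \bar\Delta+cy\ge\frac G3.\tag{5}$$

*Finally,*

$$g\ge\theta+\tfrac12,\qquad g+\lambda c\ge\sqrt{2(W+c)/s}.\tag{6}$$

*Proof:* See Appendix D. ∎

Let $U(d,u)=\mathbb EV(d,\min\{u+b,B\})$, where $b$ is Bernoulli with mean $\lambda$. This is the value of entering a slot with age $d$ and $u$ stored units, before the new arrival is added. With $u=(q-1)^+$, the Bellman equation gives

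$$A(\Delta,q,W)=s[U(\Delta+1,u)-U(1,u)]-W-c\mathbf 1\{q=0\}-[U(\Delta+1,u)-U(\Delta+1,q)].\tag{7}$$

**Lemma 5.** *The following bounds hold.*

1. *There is $m>0$ such that $U(\Delta+1,u)-U(1,u)\le W/s+m(\Delta+G-g)$ for all $\Delta\ge1$ and $u\le B-1$.*
2. *$g\le1/s+\sqrt{2(W+c)/s}$.*
3. *If $G=1/(\lambda s)$, then $g+\lambda[U(1,0)-U(1,1)]\le\theta+7G$.*

*Proof:* See Appendix E. ∎

**Theorem 2.** *In the basic model with $w=1$, for every $W\ge0$,*

$$D_0=\max\{1,\lceil g+\lambda c-1/s\rceil\},\tag{8}$$

*and $D_0$ is nondecreasing in $\lambda$. For $1\le q\le B$,*

$$\theta-G\le D_q\le\theta+7G+1.\tag{9}$$

*If $G<1/(\lambda s)$, the upper bound in (9) also holds for $q=0$.*

*Proof:* We omit the argument $W$ of $A$. Put

$$\phi(d)=s[U(d,0)-U(1,0)]-W,\qquad\delta(d)=U(d,0)-U(d,1)\ge0.$$

By (7), $A(d,0)=\phi(d+1)-c$ and $A(d,1)=\phi(d+1)-\delta(d+1)$. For $d\ge D_1$, averaging the Bellman equations at $(d,0)$ and $(d,1)$ gives

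$$d-g+U(d+1,0)-U(d,0)=\lambda\phi(d+1)+(1-\lambda)A(d,0)^+.\tag{10}$$

**Step 1: the empty battery.** At ages $d\ge D_0$ the sensor attempts at every battery level. So an age increment of $V$ at $d$ equals $1$ plus $p$ times an average of age increments at $d+1$. Iterating and using linear growth, we get

$$V(d+1,q)-V(d,q)=1/s\qquad(d\ge D_0).\tag{11}$$

Now (10) gives $A(d,0)=d+1/s-g-\lambda c$ for $d\ge D_0$. If $D_0\ge2$, the formula also holds at $d=D_0-1$, because $\phi(D_0+1)-\phi(D_0)=1$. This proves (8). It also shows that $A(D_0,0)<1$ when $D_0\ge2$.

Let $\lambda<\lambda'$. A sensor with rate $\lambda$ can simulate extra arrivals at rate $\lambda'-\lambda$ and copy the optimal actions for $\lambda'$. Each simulated unit causes at most one extra purchase. Thus $g_\lambda\le g_{\lambda'}+c(\lambda'-\lambda)$, so $g+\lambda c$ and $D_0$ are nondecreasing in $\lambda$.

**Step 2: the lower bound.** If $A(\Delta,q)\ge0$, then (7) and Lemma 5(1) give $\Delta\ge g-G$. By (6), this is at least $\theta-G$.

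**Step 3: the upper bound.** There are two cases.

*Case 1: $G<1/(\lambda s)$.* Here $2c/s\le G^2$, so $\lambda c\le c/(sG)\le G/2$. Lemma 5(2) gives $g\le\theta+G$. By (8), $D_q\le D_0\le\theta+\frac32G+1$.

*Case 2: $G=1/(\lambda s)$.* It suffices to bound $d=D_1$, and we may assume $d\ge2$. The sensor attempts at age $d$ whenever $q\ge1$. Therefore

$$V(d,0)-V(d,1)\le\phi(d+1),\qquad V(d,1)-V(d,\min\{2,B\})\le p\delta(d+1)+s\delta(1).$$

The definition of $d$ gives $\phi(d)<\delta(d)$ and $\delta(d+1)\le\phi(d+1)$. Hence

$$\phi(d)<\delta(d)\le(1-\lambda s)\phi(d+1)+\lambda s\,\delta(1).$$

After division by $s$, this reads

$$\lambda\phi(d+1)<U(d+1,0)-U(d,0)+\lambda\delta(1).$$

Since $2\le d\le D_0$, Step 1 gives $A(d,0)<1$. Substituting both bounds in (10) yields $d<g+\lambda\delta(1)+1$. Lemma 5(3) completes the proof. ∎

Equation (8) explains the observation in [5]. An extra harvested unit saves at most $c$, so a better harvest cannot lower $g+\lambda c$.

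### D. Performance of the Index Policy

By Lemma 3 and (11), the Bellman equation closes on finitely many states, with no truncation error. The index can then be found by bisection on $W$.

> **Algorithm 1: Whittle Index Policy $\pi_I$**
>
> In each slot:
> 1. Evaluate the time-average index $I_i(\Delta_i[t],q_i[t])$ of every sensor.
> 2. Discard the sensors whose index is $-\infty$.
> 3. Schedule the $M$ remaining sensors with the largest indices, or all of them if fewer remain. Break ties arbitrarily.

Let $G_i$ be given by (3) with the price $c_i/w_i$, and put

$$L=\frac1{2M}\Big(\sum_i\sqrt{w_i/s_i}\Big)^2,\qquad\Gamma=\sum_iw_iG_i .$$

**Theorem 3.** *For every network of basic sensors, $J^\star\ge\max\{L,\Gamma/3\}$ and*

$$J(\pi_I)\le4L+20\Gamma\le64\,J^\star.$$

*Proof:* **Step 1: the lower bound.** A policy of finite cost has a sequence of horizons along which (5) applies to all sensors. Since $\sum_i r_i\le M$, the Cauchy–Schwarz inequality gives $J\ge\sum_iw_i/(2s_ir_i)\ge L$, as in [8]. The second inequality of (5) gives $J\ge\Gamma/3$.

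Now run $\pi_I$. Let $W[t]$ be the smallest scheduled index if $M$ sensors are scheduled, and zero otherwise. Every idle sensor has index at most $W[t]$, and the scheduled indices sum to at least $MW[t]$. For a horizon $T$, define the finite quantities

$$H=\sum_iw_i\langle\Delta_i\rangle,\qquad P=\sum_ic_i\langle a_i\mathbf 1\{q_i=0\}\rangle,\qquad\overline W=\langle W\rangle .$$

**Step 2: scheduled sensors.** A scheduled sensor has $\Delta\ge D_q(W)$ for $W=0$ and for every $0\le W<I$. By (9), (8) and (6),

$$I\le\frac{ws}2(\Delta+G)^2\ \text{ if }q>0,\qquad I+c\le\frac{ws}2\Big(\Delta+\frac1s\Big)^2\ \text{ if }q=0.$$

Since $1/s\le G$, this sensor's contribution to the scheduled indices and the backup bill averages at most

$$w\Big[\frac s2\langle a\Delta^2\rangle+sG\langle a\Delta\rangle+\frac{sG^2}2\langle a\mathbf 1\{q>0\}\rangle+\frac1{2s}\Big].$$

By (4) and $\lambda sG\le1$, this is at most $w(\langle\Delta\rangle+2G)+o(1)$. Summing over the sensors gives

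$$M\overline W+P\le H+2\Gamma+o(1).\tag{12}$$

**Step 3: idle sensors.** An idle sensor has $\Delta\le D_q(W)-1$ for every $W>W[t]$. By Theorem 2,

$$\Delta[t]\le\sqrt{2W[t]/(ws)}+7G,\tag{13}$$

unless $q[t]=0$ and $G=1/(\lambda s)$. For that exception, note that

$$\Delta[t+1]\mathbf 1\{q[t+1]=0\}\le(1-b[t])(\Delta[t]+1)\big(\mathbf 1\{q[t]=0\}+a[t]\mathbf 1\{q[t]=1\}\big).$$

So $Z=\langle\Delta\mathbf 1\{q=0\}\rangle$ satisfies $Z\le(1-\lambda)(Z+\langle a\Delta\rangle+1)+o(1)$. With (4), this gives

$$Z+\langle a\Delta\rangle\le\frac1{\lambda s}+\frac1\lambda+o(1)\le2G+o(1).$$

If instead $G<1/(\lambda s)$, we need only $\langle a\Delta\rangle\le G+o(1)$. In either case, the slots not covered by (13) contribute at most $2G+o(1)$ to $\langle\Delta\rangle$. Jensen's inequality now gives

$$H\le2\sqrt{LM\overline W}+9\Gamma+o(1)\le2L+\tfrac12M\overline W+9\Gamma+o(1).\tag{14}$$

Adding (12) to twice (14) yields $H+P\le4L+20\Gamma+o(1)$. Let $T\to\infty$. ∎

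If the sensors come from a fixed finite set of types, then $\Gamma/L=O(M/N)$. The guaranteed ratio is then $4+O(M/N)$. We have not optimized the constants, and we do not claim that $\pi_I$ is asymptotically optimal.

## IV. Numerical Results

This section gives two exact examples that mark the limits of Theorem 1. Neither relies on simulation.

**Proposition 1.** *Conjecture 1 of [11] is false. It fails for $B=E_s=1$, $\beta=0.99$, equally likely success probabilities $1$ and $1/2$, and every sufficiently small $\lambda>0$.*

*Proof:* First take $\lambda=0$. A delivery at age $d$ then saves $d/(1-\beta)$ relative to idling forever. Let $F(d)$ be $1-\beta$ times the optimal net saving with one stored unit. Put $\nu=(1-\beta)\mu$ and $z=\beta F(d+1)$. With $\sigma$ uniform on $\{1,1/2\}$,

$$F(d)=\max\{z,\ \mathbb E\max(\sigma d,z)-\nu\}.$$

Let $\rho(d)=\max\{d-2\nu,\ 3d/4-\nu\}$. For $\nu>0$, probing is strictly better if $z<\rho(d)$ and strictly worse if $z>\rho(d)$. Also $F(d)\le\max\{z,\rho(d)\}$, so iteration gives $z\le\sup_{j\ge1}\beta^j\rho(d+j)^+$. Take $d=160$.

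*Case 1: $\nu=40$.* Here $\rho(160)=80$. The sensor may wait until age 180, then probe in every slot and transmit only when $\sigma=1$. This gives

$$z\ge0.99^{20}\cdot\frac{90-40}{1-0.495}>80.9.$$

So not probing is strictly better.

*Case 2: $\nu=45$.* Here $\rho(160)=75$. For $j\ge1$,

$$0.99^j\cdot75(1+j/100)\le75\cdot0.9999,\qquad0.99^j(70+j)\le100e^{-0.3}<74.1.$$

So $z<75$, and probing is strictly better.

Raising $\mu$ from 4000 to 4500 therefore turns idling into probing. For $\lambda>0$, an arrival occurs before slot $t$ with probability at most $\lambda t$. Each action value thus changes by at most $\lambda\sum_t\beta^tt(160+t+\mu)$, and both strict preferences persist for small $\lambda$. ∎

**Proposition 2.** *If the backup price may increase over time, the general model need not be indexable.*

*Proof:* Take $p=0$, $\kappa_k=1$, $\Delta[0]=1$ and $q[0]=0$. The only harvest is $b[0]=1$. The price is 0 in slots 0–3 and 100 afterwards. The only nonzero penalties are these:

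| Slot | Penalty at age 2 | Penalty at age $\ge3$ |
|---|---|---|
| 2 | 1 | 10 |
| 3 and 4 | 10 | 10 |
| 5 | 15 | 15 |

An attempt in any of slots 1–3 empties the battery, after which an attempt in slot 4 costs 100. An optimal plan therefore avoids either slot 4 or all of slots 1–3.

Without discounting, and for $1\le W\le9$, the best cost after idling in slot 0 is $\min\{15+3W,\ 30+W\}$. The best cost after attempting is $\min\{16+3W,\ 21+2W\}$. These costs are 30 and 31 at $W=5$, but 36 and 35 at $W=7$. The reversal persists for $\beta$ close to 1. ∎

## V. Conclusion

A sensor with harvested energy, a constant backup price and i.i.d. losses is indexable under discounting, whatever the memory of its observed harvests and blockages. Both a rising price and probing of a multi-level channel can destroy this property. For the time-average model of [5], the thresholds can be located uniformly in the battery size, and the index policy is within a factor 64 of optimal in every network. The best constant remains open, as does a network guarantee for harvests with memory.

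## Appendix

### A. Proof of Lemma 1

Let $\mathcal F_{t,k}$ be generated by $e[0],\dots,e[t]$ and the first $k$ marks. Consider a random sequence with $n[0]=0$ whose increments lie in $\{0,1\}$ and vanish in visibly blocked slots. It is a schedule if and only if

$$\{n[t+1]>k\}\in\mathcal F_{t,k}\qquad\text{for all }t,k\ge0.\tag{15}$$

Indeed, until a policy decides to make attempt $k+1$, it has seen at most $k$ marks. Conversely, when $n[t]=k$, the required action is the indicator of the event in (15). The sensor can evaluate this indicator from what it has seen.

For $n\wedge n'$ and $n\vee n'$, the events in (15) are the intersections and unions of those for $n$ and $n'$. Minima and maxima also preserve the restrictions on increments. ∎

### B. Proof of Lemma 2

*Age penalties.* We have

$$f(\Delta,e)=f(1,e)+\sum_{d\ge1}[f(d+1,e)-f(d,e)]\mathbf 1\{\Delta>d\},$$

with nonnegative coefficients. It thus suffices to treat $\mathbf 1\{\Delta[t]>d\}$. Put $S(k)=\xi_1+\dots+\xi_k$. Since $S$ is nondecreasing, it commutes with $\wedge$ and $\vee$.

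If $d\le t$, the indicator equals $\big(1-S(n[t])+S(n[t-d])\big)^+$. A convex function of the difference of two coordinates is submodular.

If $d>t$, the indicator equals $\mathbf 1\{S(n[t])=0\}\mathbf 1\{\Delta[0]>d-t\}$. This is a nonincreasing function of one coordinate times a nondecreasing function of another, so it is submodular too.

*Backup bills.* Let $Y[T]$ be the backup energy bought before slot $T$, and put $m[t]=\kappa_1+\dots+\kappa_{n[t]}$. We claim that

$$Y[T]=\min\sum_{t<T}(z[t]-v[t])^+,\tag{16}$$

where the minimum is over integer sequences satisfying

$$v[0]=q[0],\quad z[t]\ge m[t+1],\quad v[t+1]\le z[t]+b[t],\quad v[t+1]\le m[t+1]+B.\tag{17}$$

Set $v^*[t]=q[t]+m[t]$ and $z^*[t]=\max\{v^*[t],m[t+1]\}$. By (1),

$$v^*[t+1]=\min\{z^*[t]+b[t],\ m[t+1]+B\},$$

and slot $t$ buys $z^*[t]-v^*[t]$ units. So $(v^*,z^*)$ is feasible and has value $Y[T]$.

For any feasible pair, let $\widetilde Y[t]$ be the sum in (16) over the slots before $t$. We show by induction that $\widetilde Y[t]-Y[t]\ge(v[t]-v^*[t])^+$. This is clear at $t=0$. If it holds at $t$, then

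$$\begin{aligned}\widetilde Y[t+1]-Y[t+1]&\ge(z[t]-v^*[t])^+-(z^*[t]-v^*[t])\\&=(z[t]-z^*[t])^+\\&\ge(v[t+1]-v^*[t+1])^+.\end{aligned}$$

The equality uses $z[t]\ge m[t+1]$. This proves (16).

Now take minimizers for $(q,n)$ and $(q',n')$. Their componentwise minimum and maximum satisfy (17) for $(q\wedge q',n\wedge n')$ and $(q\vee q',n\vee n')$, respectively. The objective in (16) is submodular, so $Y[T]$ is submodular in $(q[0],n)$.

The discounted bill is $c(1-\beta)\sum_t\beta^tY[t+1]$, which proves the lemma for finite $c$. Letting $c\uparrow\infty$ covers $c=\infty$. ∎

### C. Proof of Lemma 3

Running the same actions from two initial states gives

$$V_\beta(\Delta+1,q)\ge V_\beta(\Delta,q)+1,\qquad0\le V_\beta(\Delta,q)-V_\beta(\Delta,q+1)\le c.$$

Together with the policy that attempts until a delivery, these bounds give

$$-Bc\le V_\beta(\Delta,q)-V_\beta(1,0)\le(\Delta+1/s+c+W)/s.$$

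We use the following result of Sennott [18] for countable states, finite action sets and nonnegative costs. Suppose that the discounted values are finite. Suppose also that, uniformly in $\beta$, the relative values lie above a constant and below a function with finite one-step expectations. Then $(1-\beta)V_\beta$ converges to the optimal average cost.

Each state here has finitely many successors, so the result applies. Every subsequential limit $V$ of the relative values therefore solves the average-cost Bellman equation. It inherits the bounds above, its submodularity, and the monotonicity of $A$ in $(\Delta,q)$. By (7),

$$A(\Delta,q,W)\ge A(\Delta,0,W)\ge s\Delta-c-W.$$

For any causal policy and any stopping time $\tau$ with geometric tails, optional stopping gives

$$V(\mathbf x[0])\le\mathbb E\Big[\sum_{t<\tau}(\mathrm{cost}[t]-g)+V(\mathbf x[\tau])\Big].\tag{18}$$

Equality holds for the policy that attempts exactly when $A\ge0$. Under that policy, a run of bounded length with no arrivals and no losses leads from any state to $(1,0)$. The hitting time of $(1,0)$ thus has geometric tails.

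Let $V'$ be another limit. Applying (18) to both functions, with this policy and this hitting time, gives $V'\le V$. By symmetry $V'=V$, so the whole family converges. Monotonicity in $W$ therefore passes to the limit.

It remains to check that $A<0$ for large $W$. Attempting until a delivery, with each energy unit valued at no more than $c$, gives by (18) and (7)

$$A(\Delta,q,W)\le\Delta+1/s+c-g.$$

By (6), whose proof does not use this lemma, $g\to\infty$ as $W\to\infty$. ∎

### D. Proof of Lemma 4

Let $\chi[t]$ indicate a delivery. Its conditional mean, given the past and the action, is $sa[t]$. Writing $\Delta=\Delta[t]$ and $\Delta'=\Delta[t+1]$, we have

$$\Delta'-\Delta=1-\chi\Delta,\qquad\Delta'(\Delta'-1)-\Delta(\Delta-1)=2\Delta-\chi\Delta(\Delta+1).$$

Summing and taking expectations gives the first two bounds in (4). The third holds because the battery cannot supply more than its initial content plus the harvest.

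Along the stated horizons, $s\langle a\Delta\rangle\to1$ and $s\langle a\Delta^2\rangle\le2\bar\Delta-1+o(1)$. The Cauchy–Schwarz inequality gives $1\le sr(2\bar\Delta-1)$. We also have $\bar\Delta\ge1/s$ and $y\ge r-\lambda$.

If $r\le3\lambda/2$, then $\bar\Delta\ge1/(3\lambda s)\ge G/3$. Otherwise $y\ge r/3$, and

$$\bar\Delta+cy\ge\frac1{2sr}+\frac{cr}3\ge\sqrt{\frac{2c}{3s}}.$$

With $\bar\Delta\ge1/s$, this gives $G\le(1+\sqrt3)(\bar\Delta+cy)$. This proves (5).

Every policy of finite average cost has such a sequence of horizons. The first bound in (6) follows by minimizing $\frac12+\frac1{2sr}+Wr$ over $r$. The second follows in the same way after using $c(y+\lambda)\ge cr$. ∎

### E. Proof of Lemma 5

We apply (18) to two routines, each of which ends at its first delivery. Each makes $1/s$ attempts on average. A routine that starts at age $\Delta+1$ and lasts $X$ slots has age cost $\Delta X+X(X+1)/2$.

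*The backup routine.* Given $z\ge0$, put $\rho=\sqrt{2z/s}$. Idle for $\lfloor\rho\rfloor$ slots, and then attempt in every slot. The mean duration $m$ satisfies $\max\{\rho,1/s\}\le m\le\rho+1/s$, and $\operatorname{Var}X\le m(1/s-1)$. Hence

$$\mathbb E\frac{X(X+1)}2+\frac zs\le\frac{m(m+1/s)}2+\frac{\rho^2}2\le m\Big(\rho+\frac1s\Big).$$

Each attempt either costs $c$ or removes one stored unit, whose value is at most $c$. Starting from age 1 with $z=W+c$ proves statement 2. Starting from age $\Delta+1$ with $z=c$ proves statement 1 when $G=1/s+\sqrt{2c/s}$.

*The harvest routine.* For the rest of the proof, let $G=1/(\lambda s)$. Given $\nu\ge0$, idle for $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ slots, chosen at random with mean $\nu$. Then attempt exactly in the slots that begin with a new arrival.

This routine buys nothing. From $u\le B-1$ stored units it ends with $\min\{u+k,B-1\}$ units, where $k$ counts the arrivals in the initial idle slots. Its duration has mean $\nu+G$ and variance at most $G^2-G+\frac14\le G^2$.

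For $\nu=0$ the duration is geometric, with $\mathbb EX(X+1)/2=G^2$. This proves statement 1 with $m=G$.

*The value of stored energy.* Put $h(u)=U(1,u)$, $\nu=\theta+G$ and $\eta=g-\frac12-\theta$. By (6), $\eta\ge0$. Since $W/s=\theta^2/2$, any run of length $X$ from age 1 to its first delivery has expected net cost, apart from purchases,

$$\mathbb E\Big[\frac{X(X+1)}2-gX\Big]+\frac Ws=\frac{(\mathbb EX-\theta)^2+\operatorname{Var}X}2-\eta\,\mathbb EX.\tag{19}$$

For the harvest routine this is at most $K=\frac52G^2-\eta\nu$. Applying (18) at $u=B-1$ shows that $K\ge0$.

Start with no stored energy and repeat the routine until at least $u\le B-1$ units are stored. Collecting them takes $u/\lambda$ initial idle slots on average, and the last round adds at most $\nu$ further such slots. By Wald's identity, the mean number of rounds is at most $1+u/(\lambda\nu)$. Since $h$ is nonincreasing,

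$$h(0)-h(u)\le K\Big(1+\frac u{\lambda\nu}\Big).\tag{20}$$

*The optimal time to a delivery.* Start the optimal policy at age 1 with no stored energy, before the arrival is added. Let $\bar\tau$ be its mean time to the first delivery. By Wald's identity, the energy then stored has mean at most $\lambda\bar\tau$. Equality in (18), with (19) and (20), gives

$$\frac{(\bar\tau-\theta)^2}2-\eta\bar\tau\le K\Big(1+\frac{\bar\tau}\nu\Big)\le\frac52G^2\Big(1+\frac{\bar\tau}\nu\Big)-\eta\bar\tau .$$

Write $\bar\tau=\theta+xG$. If $x\ge6$, then $\bar\tau/\nu\le x$, so $x^2\le5(1+x)$, which is false. Thus $\bar\tau\le\theta+6G$.

*The value of the first unit.* A sensor that starts $j$ slots older can copy these actions until the first delivery. With the submodularity of $V$, this gives

$$U(1+j,1)-U(1,1)\le U(1+j,0)-U(1,0)\le j\bar\tau .$$

Finally, start at age 1 with no stored energy, and idle up to and including the first slot that begins with an arrival. This takes a geometric time of mean $1/\lambda$ and leaves one stored unit. By (18),

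$$U(1,0)\le\frac1{\lambda^2}-\frac g\lambda+U(1,1)+\frac{\bar\tau}\lambda .$$

Therefore $g+\lambda[U(1,0)-U(1,1)]\le\bar\tau+1/\lambda\le\theta+7G$, which is statement 3. ∎
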